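# Cancellation-Free Preconditioners for Random Supports in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic obstacle in sparse regression is cancellation: large coefficients $w$ can produce a small prediction $Xw$. Chandrasekaran, Meka, and Stavropoulos showed that, on all but a $\delta$ fraction of supports of size $k$, cancellation can be controlled by exempting a small set $I$ of columns. Feng showed that $O(k^2/\delta)$ random columns suffice, whatever the condition number. These guarantees bound one coefficient at a time, and leave room for a factor $k$ of cancellation between groups of coefficients.

We determine how much of this factor is real when predictions are measured in an arbitrary norm. Let $K$ be the largest factor by which changing the signs of coefficients can enlarge a prediction, after refitting on $I$. For every norm and design, $\widetilde O(k^2/\delta)$ random columns give $K=O(\log^2 k)$ on most supports. For $t\ge3$, a set of $O(k^t/\delta)$ random columns gives $K=O(1+\log k/\log t)$, and we prove a matching lower bound in $\ell_\infty$. Thus the answer for exceptional sets of polynomial size is $\Theta(\log k)$.

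The logarithm disappears in norms that satisfy a martingale transform inequality. In $\ell_p$ with $1<p<\infty$, polynomially many columns give a factor depending only on $p$. As an application, we obtain sparse $\ell_p$ regression on random supports, for $2\le p\le\infty$, with a number of non-exceptional columns nearly linear in $k$.

## 1 Introduction

In sparse regression we are given a design $X\in\mathbb R^{N\times d}$ and a target $y\in\mathbb R^N$. We look for a vector $w$ with few nonzero entries that makes $\|Xw-y\|$ small. The norm is Euclidean for least squares, $\ell_1$ for least absolute deviations, and $\ell_\infty$ for uniform approximation.

Analyses of efficient algorithms usually assume that a few columns cannot nearly cancel. Restricted isometry and restricted eigenvalue conditions say this directly [CT05, BRT09], and incoherent designs have the property on most supports [BT87, Tro08]. Designs with a few approximate dependencies can be repaired by changing the features [KKMR23].

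Chandrasekaran, Meka, and Stavropoulos [CMS26] showed that general designs can be repaired if the support is uniformly random. Their preconditioner has a small *exceptional set* $I\subseteq[d]$, on which coefficients are left unconstrained. The relevant size of a coefficient vector is then

$$\|w\|_{X/I}:=\operatorname{dist}\big(Xw,\operatorname{colspan}(X_I)\big).$$

Feng [Fen26] removed all quantitative dependence on the condition number by choosing $O(k^2/\delta)$ exceptional columns at random. Write $\Delta_j=\|e_j\|_{X/I}$. For a $1-\delta$ fraction of the $k$-sets $S$ and all $w$ supported on $S$, Feng's result gives

$$\|w\|_{X/I}\le\sum_j\Delta_j|w_j|\qquad\text{and}\qquad\max_j\Delta_j|w_j|\le\|Xw\|.\tag{1}$$

The first inequality is the triangle inequality. The second is stated in [Fen26] for the Euclidean norm, but its proof only compares distances and works in every norm.

The sum and the maximum in (1) can differ by a factor $k$. We ask whether a single function of the magnitudes $|w_j|$ can serve in both inequalities. The smallest function that works in the first is $\max_\sigma\|\sigma\circ w\|_{X/I}$, where $\sigma\circ w$ is $w$ with its entries multiplied by the signs $\sigma_j$. So the question is to find the best $K$ for which most supports $S$ satisfy

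$$\|\sigma\circ w\|_{X/I}\le K\|Xw\|\qquad\text{for all }w\text{ supported on }S\text{ and all }\sigma\in\{\pm1\}^d.\tag{2}$$

By convexity, (2) extends to $\sigma\in[-1,1]^d$. Hence no group of variables contributes more than $K$ times the whole prediction, once $I$ is refitted. Likewise, relative errors $\eta$ in the coefficients cost at most $K\eta\|Xw\|$. From (1) one gets $K=k$.

### 1.1 Our results

A random exceptional set of almost the same size as Feng's already achieves an exponentially smaller factor. None of our upper bounds assumes anything about the rank or conditioning of $X$.

**Theorem 1.1.** *Fix any norm on $\mathbb R^N$, any $X\in\mathbb R^{N\times d}$, $2\le k\le d$, and $\delta\in(0,1)$. Let $I$ be a uniformly random set of $\min\{\ell,d\}$ columns. With probability at least $0.9$, inequality (2) holds for at least a $1-\delta$ fraction of $S\in\binom{[d]}k$, under each of the following choices:*

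*(a) $\ell=O(k^2\log^6k/\delta)$ and $K=O(\log^2k)$;*

*(b) $\ell=O_\alpha(k^{2+\alpha}/\delta)$ and $K=O(\alpha^{-1}\log k)$, for any $\alpha\in(0,1]$;*

*(c) $\ell=O(k^t/\delta)$ and $K=O(1+\log k/\log t)$, for any $t\ge3$.*

For small $\delta$, any finite $K$ requires $\ell=\Omega(k^2/\delta)$, the same order as the lower bound in [CMS26]. To see this, take many copies of each of $2\ell$ linearly independent columns. With probability $\Omega(\min\{1,k^2/\ell\})$, the support contains two copies of a column that $I$ misses.

The tradeoff in (c) is optimal, even if $I$ is chosen with full knowledge of $X$.

**Theorem 1.2 (Matching lower bound).** *There is a constant $c>0$ with the following property. For all integers $k\ge2$ and $t\ge3$, there is a design $X$ of full column rank such that, in the $\ell_\infty$ norm and for every $I$ with $|I|\le k^t$, inequality (2) fails on at least a $0.9$ fraction of supports when*

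$$K=c\Big(1+\frac{\log k}{\log t}\Big).$$

Thus, for $\delta=1/2$ and $\ell\ge Ck^3$, the best factor valid for all norms and designs is

$$\Theta\Big(1+\frac{\log k}{\log\log_k\ell}\Big).$$

For a sufficiently large constant $K$, the required number of exceptional columns grows as $\exp(k^{\Theta(1/K)})$.

The result also has a geometric form. Let $\mathcal K\subset\mathbb R^d$ be any origin-symmetric convex body, with $d$ large and $2\le k\le d^{1/4}$. For 99% of the $k$-sets $S$, every coordinate reflection of the *section* $\mathcal K\cap\mathbb R^S$ lies in $O(\log k)$ times the *projection* of $\mathcal K$ onto $\mathbb R^S$. This follows from (b) with $\alpha=1/2$, unit ball $\mathcal K$, and $X$ the identity, since most supports avoid $I$. The proof of Theorem 1.2 shows that the logarithm is needed.

For the $\ell_p$ norms between the two endpoints, the factor need not grow with $k$.

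**Theorem 1.3 (Constant factor in $\ell_p$).** *Let $1<p<\infty$, $p^*=\max\{p,p/(p-1)\}$, and $\varepsilon\in(0,1]$. For the $\ell_p$ norm, the conclusion of Theorem 1.1 holds with*

$$\ell=\operatorname{poly}(k/\varepsilon)/\delta,\qquad K=(1+\varepsilon)(p^*-1).$$

*The polynomial does not depend on $p$.*

For $p=2$, averaging the square of (2) over $\sigma$ gives $\sum_j\Delta_j^2w_j^2\le(1+\varepsilon)^2\|Xw\|_2^2$. So the maximum in (1) can be replaced by a Euclidean norm.

Finally, (2) can be used algorithmically.

**Theorem 1.4 (Sparse $\ell_p$ regression).** *Let $2\le p\le\infty$, $\bar p=\min\{p,\max\{2,\log N\}\}$, and $\varepsilon\in(0,1]$. Choose $I$ as in Theorem 1.1(a). With probability at least $0.9$, the following holds for a $1-\delta$ fraction of supports $S$, every $w^*$ supported on $S$ with $\|Xw^*\|_p\le1$, and every $y$. One convex program followed by randomized rounding produces, with probability at least $0.9$, a vector $\widehat w$ with*

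$$\|X\widehat w-y\|_p\le\|Xw^*-y\|_p+\varepsilon$$

*and with $O(k\bar p\log^4k/\varepsilon^2)$ nonzero entries outside $I$.*

Combining (1) with Maurey's sampling argument [Pis81] gives $O(k^2\bar p/\varepsilon^2)$ such entries.

We prove the four theorems in Sections 3 to 6.

### 1.2 Intuition behind Theorems 1.1 to 1.3

Split $w=u+v$ according to the signs $\sigma_j$, and suppose $\|Xw\|\le1$. We must bound $\|u\|_{X/I}$, knowing only that $v$ cancels $u$.

**Replacing one side.** Fix $u$ and add $m$ random columns to $I$. Pool them with the columns of $S$ not used by $u$, and find the best sparse way to cancel $u$ from the pool. This choice does not depend on which members of the pool came from $S$. Each column it uses therefore belongs to $S$ with probability at most $k/m$.

We need this for all $u$ at once. After rounding with the help of (1), roughly $k^a$ vectors $u$ with $a$ nonzero entries are supported on $S$. For $m\approx k^{1+D}$, a union bound shows that each can be cancelled using only $a/D$ further columns of $S$.

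**Alternating the sides.** We now hold the new, sparser vector fixed and replace $u$ in the same way. After about $\log_Dk$ rounds nothing remains. Consecutive vectors cancel up to an error $O(1)$, and these errors add rather than multiply.

**Martingales.** Instead of choosing one replacement, we can average over replacements. The successive averages form a martingale, and $\sigma\circ w$ is nearly an alternating sum of its differences. In $\ell_p$, such sums are bounded independently of their length.

**Comparison with earlier work.** The exchangeability argument of [Fen26] treats a vector $u$ with one nonzero entry. We use it as the starting point in Lemma 2.3. Choosing a witness from the pool is the idea behind the fragment arguments of Alweiss, Lovett, Wu, and Zhang [ALWZ21] and of Park and Pham [PP24]. The greedy partition in Section 4 is a form of the density-restoring partitions of [GPW17] and the spread approximations of [KZ24].

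The closest structural result we know is qualitative and goes back to Brunel and Sucheston [BS74]; see also [DOSZ09]. For each $k$, a normalized weakly null sequence in a Banach space has a subsequence whose $k$-element subsets are unconditional with an absolute constant. That result selects a subsequence by Ramsey's theorem. Theorem 1.1 applies to most subsets of an arbitrary finite sequence, with a quotient of polynomial dimension in place of weak convergence.

Our lower bound follows the coding idea of Maurey and Rosenthal [MR77], in which each block of a vector identifies the preceding blocks. We need a code whose block sizes grow only geometrically and whose codewords occur inside most supports.

## 2 Preliminaries

**Notation.** We write $X^{(j)}$ for column $j$, $X_T$ for the columns indexed by $T$, and $\|w\|_0$ for the number of nonzero entries of $w$. The symbol $\circ$ is the entrywise product. Logarithms are natural unless a base is shown, and $C,c$ denote positive universal constants.

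An unsubscripted norm is the given norm on $\mathbb R^N$, and distances refer to it. The function $\|\cdot\|_{X/I}$ is a seminorm with $\|w\|_{X/I}\le\|Xw\|$. It ignores the coordinates in $I$ and can only decrease when $I$ grows.

### 2.1 Unconditional preconditioners

**Definition 2.1.** A support $S$ is *$K$-unconditional modulo $I$* if it satisfies (2). The set $I$ is an *$(\ell,k,\delta,K)$-unconditional preconditioner* if $|I|\le\ell$ and at least a $1-\delta$ fraction of $S\in\binom{[d]}k$ are $K$-unconditional modulo $I$.

By homogeneity, it suffices to check that $\|Xw\|\le1$ implies $\|\sigma\circ w\|_{X/I}\le K$. The set $I=[d]$ always works, so in the upper bounds we assume $\ell\le d$.

**Claim 2.2.** *Let $I'$ be a random set of size at most $\ell$ whose law is invariant under permutations of $[d]$. Suppose an independent uniform support fails to be $K$-unconditional modulo $I'$ with probability at most $\delta/10$. Then a uniform $\ell$-set is an $(\ell,k,\delta,K)$-unconditional preconditioner with probability at least $0.9$.*

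*Proof.* Pad $I'$ with random elements to obtain a uniform $\ell$-set. Padding preserves (2). Now apply Markov's inequality to the fraction of failing supports. □

### 2.2 Two exchangeability facts

Let $I_0$ be the union of $R=\lceil20k/\delta\rceil$ independent uniform $(k-1)$-sets $T_1,\dots,T_R$, and put $\rho_j=\|e_j\|_{X/I_0}$. Then $|I_0|=O(k^2/\delta)$, and

$$\|w\|_{X/I_0}\le\|\rho\circ w\|_1\qquad\text{for all }w\in\mathbb R^d.\tag{3}$$

Call $S$ *covered* if $\|\rho\circ w\|_\infty\le\|Xw\|$ for all $w$ supported on $S$. We repeat Feng's argument to confirm that it needs neither a Euclidean norm nor a rank assumption.

**Lemma 2.3 ([Fen26]).** *Over $I_0$ and an independent uniform $S$, the probability that $S$ is not covered is at most $\delta/20$.*

*Proof.* For $w$ supported on $S$ and $j\in S$, we have $\|Xw\|\ge|w_j|\,\|e_j\|_{X/(S\setminus\{j\})}$. So an uncovered support contains an index $j$ with $\rho_j>\|e_j\|_{X/(S\setminus\{j\})}$. Such an index lies outside $I_0$.

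Choose $j$ uniformly from $S$. Given $j$ and the event $j\notin I_0$, the sets $S\setminus\{j\},T_1,\dots,T_R$ are independent and identically distributed. The inequality above requires the span of the first to be strictly closest to $X^{(j)}$, which has probability at most $1/(R+1)$. Hence $S$ is uncovered with probability at most $k/(R+1)$. □

**Claim 2.4 (Pooling).** *Fix $P\subseteq[d]$ with $|P|\le k$. Let $S$ be a uniform $k$-set containing $P$, let $W$ be an independent uniform $(m+k)$-set, and let $J$ be a uniform $m$-subset of $W\setminus S$. Given $U=(S\setminus P)\cup J$, the set $S\setminus P$ is uniform among the $(k-|P|)$-subsets of $U$.*

*Proof.* By symmetry, $(S\setminus P,J)$ is a uniform pair of disjoint subsets of $[d]\setminus P$ of the prescribed sizes. □

## 3 Unconditional preconditioners in every norm

The construction has a real parameter $D>1$, the factor by which supports shrink in each round. It does not inspect the design or the norm.

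> **Algorithm 1** ExceptionalSet$(d,k,\delta,D)$
>
> 1. Set $r=\lfloor\log_Dk\rfloor+1$, $\ Y=(6kr)^D2^{D^2}$, and $m=\lceil20rkY/\delta\rceil$.
> 2. Sample $I_0$ as in Section 2.2.
> 3. For $i=1,\dots,r$, sample a fresh uniform $(m+k)$-set $W_i$ and put $I_i=I_{i-1}\cup W_i$.
> 4. Return $I_r$.

**Theorem 3.1.** *The output of Algorithm 1 has size $O(r^2kY/\delta)$. For every norm and design, an independent uniform support is $(4r+3)$-unconditional modulo $I_r$ with probability at least $1-\delta/10$.*

We first prove the replacement step and then iterate it.

### 3.1 Replacing one side of a cancellation

Put $a_i=kD^{-i}$ for $i\ge-1$. Then $1\le a_i\le k$ for $0\le i<r$, and $a_r<1$. Define the compact box

$$\mathcal Q=\{v\in\mathbb R^d:\ \|\rho\circ v\|_\infty\le1,\text{ and }v_j=0\text{ whenever }\rho_j=0\}.$$

For $0\le i<r$, let $\mathcal N_i$ consist of all $u\in\mathcal Q$ such that $\|u\|_0\le a_i$ and every $\rho_ju_j$ is an integer multiple of $1/(ra_i)$. The number of elements of $\mathcal N_i$ supported on a given $k$-set is at most

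$$\sum_{s\le a_i}\binom ks(2ra_i)^s\le\Big(\frac{ek}{a_i}\Big)^{a_i}(2ra_i)^{a_i}\le(6kr)^{a_i}.\tag{4}$$

**Lemma 3.2 (Replacement).** *Fix $0\le i<r$. The following holds except with probability $\delta/(20r)$. Let $u\in\mathcal N_i$ be supported on $S$, and let $v\in\mathcal Q$ be supported on $S\setminus\operatorname{supp}(u)$ with $\|v\|_0\le a_{i-1}$. For every such pair there is $v'\in\mathcal Q$, supported on $S\setminus\operatorname{supp}(u)$, with*

$$\|v'\|_0\le a_{i+1}\qquad\text{and}\qquad\|u+v'\|_{X/I_{i+1}}\le\|u+v\|_{X/I_i}.$$

*Proof.* Condition on $I_0,\dots,I_i$, which are independent of $S$ and $W_{i+1}$. Fix $u\in\mathcal N_i$, put $P=\operatorname{supp}(u)$, and condition on $P\subseteq S$. Form $U=(S\setminus P)\cup J$ from $W_{i+1}$ as in Claim 2.4.

Among the vectors $z\in\mathcal Q$ supported on $U$ with $\|z\|_0\le a_{i-1}$, let $z_U$ minimize $\|u+z\|_{X/I_i}$. A minimizer exists by compactness, and we fix one for each $U$. Let $v'$ be the restriction of $z_U$ to $S\setminus P$.

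The difference $z_U-v'$ is supported on $J\subseteq I_{i+1}$. Every $v$ in the statement is a candidate in the minimization. Therefore

$$\|u+v'\|_{X/I_{i+1}}\le\|u+z_U\|_{X/I_i}\le\|u+v\|_{X/I_i}.$$

It remains to bound $\|v'\|_0$. Put $f=\lfloor a_{i+1}\rfloor+1$. Given $U$, the support of $z_U$ is fixed and has at most $2^{a_{i-1}}$ subsets of size $f$. By Claim 2.4, each lies in $S$ with probability at most $(k/m)^f$. Thus

$$\Pr\big[\|v'\|_0>a_{i+1}\ \big|\ P\subseteq S\big]\le2^{a_{i-1}}(k/m)^f.$$

By (4), $\sum_{u\in\mathcal N_i}\Pr[\operatorname{supp}(u)\subseteq S]\le(6kr)^{a_i}$. Since $a_i=Da_{i+1}$ and $a_{i-1}=D^2a_{i+1}$, the probability that some $u$ fails is at most

$$(6kr)^{a_i}2^{a_{i-1}}(k/m)^f=Y^{a_{i+1}}(k/m)^f\le(Yk/m)^f\le\frac{\delta}{20r}.\qquad\square$$

### 3.2 Alternating the two sides

*Proof of Theorem 3.1.* The size bound follows from the definition of $m$. By Lemmas 2.3 and 3.2, except with probability $\delta/10$, the support $S$ is covered and the replacement property holds in every round. Fix such an outcome.

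Let $w$ be supported on $S$ with $\|Xw\|\le1$, and fix $\sigma$. Obtain $w'$ from $w$ by zeroing the coordinates with $\rho_j=0$. Then $w'\in\mathcal Q$. By (3), $\|w'\|_{X/I_0}\le1$ and $\|\sigma\circ w\|_{X/I_r}=\|\sigma\circ w'\|_{X/I_r}$.

Let $u_0$ be the restriction of $w'$ to $\{j:\sigma_j=1\}$, and let $v_0=w'-u_0$. We construct $u_i,v_i\in\mathcal Q$, with disjoint supports inside $S$, such that

$$\|u_i\|_0\le a_i,\qquad\|v_i\|_0\le a_{i-1},\qquad\|u_i+v_i\|_{X/I_i}\le1+i/r.\tag{5}$$

These conditions hold for $i=0$. Suppose they hold for some $i<r$. Round the entries of $u_i$ toward zero to obtain $v_{i+1}\in\mathcal N_i$. By (3),

$$\|u_i-v_{i+1}\|_{X/I_0}\le a_i\cdot\frac1{ra_i}=\frac1r.$$

Apply Lemma 3.2 with $u=v_{i+1}$ and $v=v_i$, and call the resulting vector $u_{i+1}$. Then

$$\|u_{i+1}+v_{i+1}\|_{X/I_{i+1}}\le\|v_{i+1}+v_i\|_{X/I_i}\le1+(i+1)/r,$$

which establishes (5) for $i+1$. The last two displays also give

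$$\|u_i\|_{X/I_r}\le\|v_{i+1}\|_{X/I_r}+\frac1r\le\|u_{i+1}\|_{X/I_r}+2+\frac1r.$$

Since $a_r<1$, we have $u_r=0$. Summing yields $\|u_0\|_{X/I_r}\le2r+1$. Finally, $\sigma\circ w'=2u_0-w'$, so $\|\sigma\circ w\|_{X/I_r}\le4r+3$. □

*Proof of Theorem 1.1.* Apply Theorem 3.1 and Claim 2.2.

For (a), take $D=1+1/\log_2k$. Then $r=O(\log^2k)$ and $Y=O(kr)$.

For (b), take $D=1+\alpha/2$. Then $r=O(\alpha^{-1}\log k)$ and $r^2kY=O_\alpha(k^{2+\alpha})$.

For (c) with $t<20$, use (b) with $\alpha=1$. For $t\ge20$, take $D=\sqrt{t/5}\ge2$. Then $r=O(1+\log k/\log t)$. Also $r\le k$, so $r^2kY\le k^{3+5D+D^2}\le k^t$. □

## 4 Constant factors from martingale transforms

Let $\mathcal F_0\supseteq\dots\supseteq\mathcal F_r$ be $\sigma$-algebras on a finite probability space. Their *alternating transform* sends a random vector $x$ to

$$\mathsf Tx=\sum_{i=0}^{r-1}(-1)^i\big(\mathbb E[x\mid\mathcal F_i]-\mathbb E[x\mid\mathcal F_{i+1}]\big).$$

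Let $\beta$ be the supremum of $\mathbb E\|\mathsf Tx\|$ over all such transforms and all random $x$ in the unit ball of the given norm. Taking $r=1$ shows that $\beta\ge1$. Also, $\beta$ is at most the usual UMD (unconditional martingale differences) constant of the norm.

**Theorem 4.1.** *For every norm and every $\varepsilon\in(0,1]$, the conclusion of Theorem 1.1 holds with*

$$\ell=O\Big(\frac{k^9\log^7k}{\varepsilon^6\delta}\Big),\qquad K=(1+\varepsilon)\beta.$$

*Proof of Theorem 1.3.* Burkholder's inequality [Bur84] states that multiplying the differences of a real martingale by constants in $[-1,1]$ increases its $L_p$ norm by at most the factor $p^*-1$. Applying it in each coordinate and summing gives $\mathbb E\|\mathsf Tx\|_p^p\le(p^*-1)^p\,\mathbb E\|x\|_p^p$. Hence $\beta\le p^*-1$, and Theorem 4.1 applies. □

### 4.1 Sign changes as martingale transforms

We use the following greedy partition.

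**Claim 4.2.** *Let $Q$ be a random subset of a finite set, and let $\eta,\gamma\in(0,1)$. There is a function $F=F(Q)\subseteq Q$ such that:*

*(i) $\Pr[z\in Q\setminus F\mid F]\le\eta$ for every element $z$;*

*(ii) with probability at least $1-\gamma$, the value $F^*$ taken by $F$ satisfies $\Pr[F=F^*]\ge\gamma\eta^{|F^*|}$.*

*Proof.* Let $\mathcal R$ be the set of unassigned values of $Q$, initially all values of positive probability. While $\mathcal R$ is nonempty, choose an inclusion-maximal $F^*$ with

$$\Pr[F^*\subseteq Q\mid Q\in\mathcal R]\ge\eta^{|F^*|}.$$

The empty set satisfies this inequality, so a choice exists. Assign $F^*$ to all members of $\mathcal R$ containing it, and remove them from $\mathcal R$. No set is chosen twice, and maximality gives (i). The inequality in (ii) holds for every set chosen while $\Pr[Q\in\mathcal R]\ge\gamma$. The values assigned later have total probability below $\gamma$. □

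The next lemma does not involve the design or its norm.

**Lemma 4.3.** *Let $\alpha,\xi\in(0,1)$, and let $U$ have size $n\ge Ck^3\log^7k/(\alpha\xi^6)$. Let $S$ be uniform in a family of at least $\alpha\binom nk$ of the $k$-subsets of $U$. Let $u\in[-1,1]^U$ and $\sigma\in\{\pm1\}^U$ be arbitrary functions of $S$, with $u$ supported on $S$. Then there is an alternating transform such that*

$$\Pr\big[\|\sigma\circ u-\mathsf Tu\|_\infty\le\xi\big]\ge1-\xi.$$

*Proof.* Set

$$r=\lfloor\log_2k\rfloor+2,\quad L=\lceil6r/\xi\rceil,\quad q=2(2L+1),\quad\eta=\frac{\xi}{4r^2q},\quad\gamma=\frac{\xi}{4r}.$$

For large enough $C$, the hypothesis on $n$ implies

$$\frac{\eta n}k\ge\frac{(qk)^2}{\alpha\gamma^2}.\tag{6}$$

Round the entries of $u$ toward zero to multiples of $1/L$, obtaining $\tilde u$. A *token* is a triple $(j,s,b)$ consisting of an index, a sign, and a rounded value. There are $q$ tokens for each index. For a set $G$ of tokens, put $v(G)=\sum_{(j,s,b)\in G}b\,e_j$.

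*The filtration.* Start with $G_0=\{(j,\sigma_j,\tilde u_j):j\in S\}$. Given $G_i$, let $Q_i$ be its tokens of sign $(-1)^i$, and let $P_i=G_i\setminus Q_i$. For each value of $P_i$, apply Claim 4.2 to the conditional law of $Q_i$. This gives $F_i\subseteq Q_i$, and we put $G_{i+1}=P_i\cup F_i$.

Let $\mathcal F_i$ be generated by $G_i$. These $\sigma$-algebras decrease, because $G_{i+1}$ is a function of $G_i$. By separating signs we recover $(P_i,F_i)$ from $G_{i+1}$, and we see that $P_{i+1}=F_i$.

*The sets shrink.* There are at most $(qn)^a/a!$ token sets of size $a$. Thus the values $P$ with $\Pr[P_i=P]<\gamma(qn)^{-|P|}$ have total probability at most $e\gamma$. Combine this with Claim 4.2(ii). Except with probability $4\gamma$, the realized pair $(P,F)$, of sizes $(a,f)$, satisfies

$$\Pr[P_i=P,\ F_i=F]\ge\gamma^2(qn)^{-a}\eta^f.$$

The event on the left forces $a+f$ specified indices into $S$, so its probability is at most $\alpha^{-1}(k/n)^{a+f}$. Consequently

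$$(\eta n/k)^f\le\frac{(qk)^a}{\alpha\gamma^2}.$$

If $f\ge1$, then (6) bounds the left side from below by $(qk)^{2f}/(\alpha\gamma^2)$. Hence $f\le a/2$ in all cases.

With probability at least $1-4r\gamma=1-\xi$, we therefore have $|P_{i+1}|\le|P_i|/2$ in every round. Then $P_{r-1}$ and $F_{r-1}$ are empty, so $G_r=\emptyset$. All tokens of $G_i\setminus G_{i+1}$ have sign $(-1)^i$, so on this event

$$\sigma\circ\tilde u=\sum_{i=0}^{r-1}(-1)^i\big(v(G_i)-v(G_{i+1})\big).\tag{7}$$

*The conditional expectations.* Claim 4.2(i) gives $\|\mathbb E[v(G_h\setminus G_{h+1})\mid\mathcal F_{h+1}]\|_\infty\le q\eta$. Since $\tilde u=v(G_i)+\sum_{h<i}v(G_h\setminus G_{h+1})$, the tower property yields

$$\|\mathbb E[u\mid\mathcal F_i]-v(G_i)\|_\infty\le1/L+rq\eta.$$

Whenever (7) holds, it follows that

$$\|\sigma\circ u-\mathsf Tu\|_\infty\le1/L+2r(1/L+rq\eta)\le\xi.\qquad\square$$

### 4.2 From transforms to preconditioners

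*Proof of Theorem 4.1.* Put $\alpha=\delta/20$ and $\xi=\varepsilon/(k+2)$, and let $n$ be the least size allowed in Lemma 4.3. Fix $I_0$ and an $n$-set $U$. Call $S\in\binom Uk$ *bad* if it is covered but is not $K$-unconditional modulo $I_S:=I_0\cup(U\setminus S)$. We claim that fewer than $\alpha\binom nk$ supports are bad.

Suppose otherwise. For each bad $S$, choose $w$ supported on $S$ and signs $\sigma$ with

$$\|Xw\|\le1\qquad\text{and}\qquad\|\sigma\circ w\|_{X/I_S}>K.$$

Let $S$ be a uniform bad support. Since $S$ is covered, Lemma 4.3 applies to $u=\rho\circ w$. The resulting transform commutes with fixed linear maps, so $\mathsf Tu=\rho\circ\mathsf Tw$ and $\mathbb E\|X\mathsf Tw\|\le\beta$. Some outcome therefore satisfies both

$$\|X\mathsf Tw\|\le\frac\beta{1-\xi}\qquad\text{and}\qquad\|\rho\circ(\sigma\circ w-\mathsf Tw)\|_\infty\le\xi.$$

The vector $\sigma\circ w-\mathsf Tw$ is supported on $U$, and $\|\cdot\|_{X/I_S}$ ignores its coordinates in $U\setminus S$. Applying (3) to the other $k$ coordinates gives

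$$\|\sigma\circ w\|_{X/I_S}\le\frac\beta{1-\xi}+k\xi\le\beta\big(1+(k+2)\xi\big)=K.$$

This contradiction proves the claim.

Now let $W$ be a uniform $n$-set and $S$ a uniform $k$-set, independent of each other and of $I_0$. Form $U$ by Claim 2.4, with $P=\emptyset$ and $m=n-k$. Then $I_S\subseteq I_0\cup W$, and $S$ is uniform in $\binom Uk$ given $I_0$ and $U$. If $S$ is not $K$-unconditional modulo $I_0\cup W$, it is uncovered or bad. This has probability at most $\delta/20+\alpha=\delta/10$, and Claim 2.2 finishes the proof. □

## 5 Lower bounds

For Theorem 1.2, put

$$\lambda=256t,\qquad r=\Big\lfloor\frac{\log k}{4\log\lambda}\Big\rfloor.$$

Since $\lambda\le t^7$, we have $r+1\ge\log k/(28\log t)$. If $r$ is below a fixed constant, take $X$ to be the identity with $d=10k^{t+1}$. At least a $0.9$ fraction of supports avoid $I$ and require $K\ge1$, which proves the theorem for small enough $c$. We may therefore assume that $r$, and hence $k$, is sufficiently large. Note that $r\le\log k$.

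### 5.1 Chains that encode their own past

Let $d=rk^{t+2}\le k^{2t}$, and partition $[d]$ into equal blocks $V_1,\dots,V_r$. Define

$$n_i=\lambda^i\le k^{1/4},\qquad s_0=\lceil\log_2r\rceil,\qquad p_s=k^{-1/(8s^2)}\quad(1\le s\le s_0).$$

Then $\prod_sp_s\ge k^{-1/4}$.

A *chain of length $h$* is a tuple $(L_1,\dots,L_h)$ with $L_i\in\binom{V_i}{n_i}$. We write $L_{\le i}$ for its prefix of length $i$. For each chain $\pi$ of length $h\ge1$ and each $1\le s\le\min\{s_0,r-h\}$, sample a set $A_s(\pi)\subseteq V_{h+s}$ by including each element with probability $p_s$. All these choices are independent.

Call a chain $L$ of length $r$ *special* if, for all $i\le r$ and $1\le s\le\min\{s_0,i-1\}$,

$$L_i\subseteq A_s(L_{\le i-s}),\tag{8}$$

$$|L_i\cap A_s(\pi)|\le2^{-s}n_i\quad\text{for every chain }\pi\ne L_{\le i-s}\text{ of length }i-s.\tag{9}$$

So a small part of $L_i$ identifies a prefix of the chain, and shorter prefixes are identified by smaller parts.

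**Lemma 5.1 (Alternating overlaps).** *Any two special chains satisfy*

$$\Big|\sum_{i=1}^r(-1)^i\frac{|L_i\cap L_i'|}{n_i}\Big|\le3.$$

*Proof.* This is clear if $L=L'$. Otherwise, let $h$ be the first index with $L_h\ne L'_h$. The terms with $i\le h$ form an alternating sum of nonincreasing numbers in $[0,1]$, so they contribute at most $1$ in absolute value.

For $i>h$, put $s=\min\{i-h,s_0\}$. The two prefixes of length $i-s$ differ. By (8) for $L'$ and (9) for $L$, we have $|L_i\cap L_i'|\le2^{-s}n_i$. These terms contribute at most $\sum_{s\ge1}2^{-s}+r2^{-s_0}\le2$. □

**Lemma 5.2 (Most supports contain a special chain).** *For some choice of the sets $A_s(\pi)$, at least a $0.95$ fraction of supports contain all the blocks of a special chain.*

*Proof.* By Chebyshev's inequality, all but a $4r^2/k$ fraction of supports have at least $k/(2r)$ elements in every $V_i$. Fix such an $S$. For $i=1,\dots,r$ in turn, let $L_i$ consist of the $n_i$ smallest elements of

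$$S\cap V_i\cap\bigcap_{1\le s\le\min\{s_0,i-1\}}A_s(L_{\le i-s}).$$

The random subsets of $V_i$ are independent of the earlier choices. The number of available elements is therefore binomial, with mean at least $k^{3/4}/(2r)\ge2n_i$. It is less than $n_i$ with probability at most $8r/k^{3/4}$. When the choice succeeds, (8) holds.

The choice of $L_i$ does not examine $A_s(\pi)$ for $\pi\ne L_{\le i-s}$. Put $b=2^{-s}n_i=(\lambda/2)^sn_{i-s}$. By the Chernoff bound, a given $\pi$ violates (9) with probability at most

$$(e2^sp_s)^b\le p_s^{b/2}=k^{-(\lambda/2)^sn_{i-s}/(16s^2)}\le k^{-8tn_{i-s}}.$$

The first inequality holds for large $k$ because $s=O(\log\log k)$. The last uses $(\lambda/2)^{s-1}\ge s^2$. There are at most $d^{2n_{i-s}}\le k^{4tn_{i-s}}$ chains $\pi$, so (9) fails for a given pair $(i,s)$ with probability at most $k^{-4t}$.

The total failure probability, over $S$ and the random sets, is at most

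$$4r^2/k+8r^2/k^{3/4}+r^2k^{-4t}\le0.05.$$

Averaging gives the required choice. □

### 5.2 The design

*Proof of Theorem 1.2.* Fix sets as in Lemma 5.2. For each special chain, define

$$f_L=\sum_{i=1}^r\frac{(-1)^i}{n_i}\mathbf 1_{L_i},\qquad w_L=\sum_{i=1}^r\mathbf 1_{L_i}.$$

The rows of $X$ are all the vectors $f_L$, together with $e_1,\dots,e_d$. Thus $X$ has full column rank, and Lemma 5.1 gives $\|Xw_L\|_\infty\le3$. Let $\sigma$ equal $(-1)^i$ on $V_i$.

Fix $I$ with $|I|\le k^t$. A uniform support meets $I$ with probability at most $k^{t+1}/d\le1/k$. So at least a $0.9$ fraction of supports avoid $I$ and contain a special chain $L$. For such a support, the row $f_L$ vanishes on $I$. Hence every $z$ supported on $I$ satisfies

$$\|X(\sigma\circ w_L-z)\|_\infty\ge\langle f_L,\sigma\circ w_L\rangle=r.$$

Inequality (2) thus requires $K\ge r/3=\Omega(1+\log k/\log t)$. □

This design satisfies $\|w\|_\infty\le\|Xw\|_\infty\le r\|w\|_\infty$. The obstruction therefore does not rely on extreme ill-conditioning.

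### 5.3 Refitting is necessary

In the Euclidean norm, refitting on $I$ is a linear projection and can be built into a change of basis, as in [CMS26, Fen26]. In general norms, insisting on a fixed change of basis costs a power of $k$.

**Proposition 5.3.** *For all $k\ge2$ and $\ell\ge1$ there is a design with the following property. Let $|I|\le\ell$, and let $Z$ have columns $Z^{(j)}\in X^{(j)}+\operatorname{colspan}(X_I)$. For at least a $0.9$ fraction of supports $S$, there are $w$ supported on $S$ and signs $\sigma$ with $\|Xw\|_\infty\le1$ and $\|Z(\sigma\circ w)\|_\infty\ge c\sqrt k/\log(k\ell)$.*

*Proof.* Let $N=100k\ell$, and let the columns of $X$ be all the vectors in $\{\pm1\}^N$. Let $\Pi$ be the orthogonal projection onto $\operatorname{colspan}(X_I)^\perp$, and put $\tau=2\sqrt{\log(2N)}$. By the Markov and Hoeffding inequalities, all but a $3\ell/N$ fraction of columns satisfy

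$$\|\Pi X^{(j)}\|_2^2\ge N/2\qquad\text{and}\qquad\|\Pi X^{(j)}\|_\infty\le\tau.$$

Since $\langle Z^{(j)},\Pi X^{(j)}\rangle=\|\Pi X^{(j)}\|_2^2$, these columns have $\|Z^{(j)}\|_1\ge N/(2\tau)$.

At least a $0.97$ fraction of supports contain only such columns. For each of them, some row $i$ has $\sum_{j\in S}|Z_{ij}|\ge k/(2\tau)$. By Hoeffding's inequality, some $w\in\{\pm1\}^S$ has $\|Xw\|_\infty\le\tau\sqrt k$. Choose $\sigma$ to align $w$ with row $i$ of $Z$, and divide $w$ by $\tau\sqrt k$. □

## 6 Regression from an unconditional preconditioner

Theorem 1.4 follows from Theorem 1.1(a) and the next statement. The relaxation uses perspective functions, as do the $k$-support norm [AFS12] and the Boolean relaxation of [PWE15]. Unconditionality is what makes the true vector feasible.

**Theorem 6.1.** *Let $2\le p\le\infty$, $K\ge1$, and $\varepsilon\in(0,1]$. There is an algorithm which, given $X,y,I,k,K,\varepsilon$, solves one convex program in $O(Nd)$ variables and rounds the solution to a vector $\widehat w$, with the following guarantee. Suppose the $k$-set $S$ is $K$-unconditional modulo $I$ in $\ell_p$, and $w^*$ is supported on $S$ with $\|Xw^*\|_p\le1$. Then, with probability at least $0.9$, the vector $\widehat w$ has $O(kK^2\bar p/\varepsilon^2)$ nonzero entries outside $I$ and*

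$$\|X\widehat w-y\|_p\le\|Xw^*-y\|_p+\varepsilon.$$

*Proof.* Write $q=\bar p$ and $V=\operatorname{colspan}(X_I)$. On $\mathbb R^N$ we have $\|x\|_p\le\|x\|_q\le e\|x\|_p$.

*The program.* The variables are $w\in\mathbb R^d$ and, for each $j\notin I$, a vector $z_j\in w_jX^{(j)}+V$ and a number $\theta_j\in[0,1]$. We minimize $\|Xw-y\|_p$, to within $\varepsilon/2$, subject to

$$\sum_j\theta_j\le k,\qquad\Big\|\sum_j\frac{z_j\circ z_j}{\theta_j}\Big\|_{q/2}\le(eK)^2,\qquad\sum_j\frac{\|z_j\|_q^q}{\theta_j^{q-1}}\le(eK)^q.\tag{10}$$

If $\theta_j=0$, we require $z_j=0$ and omit the term. The constraints are convex because perspectives of convex functions are convex and the $\ell_{q/2}$ norm is monotone.

*Feasibility.* For each $\sigma$, choose $g(\sigma)\in X(\sigma\circ w^*)+V$ with $\|g(\sigma)\|_p\le K$. For $j\in S\setminus I$, set $\theta_j=1$ and

$$z_j=\mathbb E_\sigma[\sigma_jg(\sigma)]\in w_j^*X^{(j)}+V,$$

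where $\sigma$ is uniform. Set the other $z_j$ and $\theta_j$ to zero. Bessel's inequality gives $\sum_jz_j\circ z_j\le\mathbb E[g\circ g]$ in every row. The $\ell_{q/2}$ norm of the right side is at most $\mathbb E\|g\|_q^2\le(eK)^2$, which verifies the second constraint. The third follows because $\sum_j|x_j|^q\le(\sum_jx_j^2)^{q/2}$. Hence the optimum is at most $\|Xw^*-y\|_p$.

*Rounding.* Let $(w,z,\theta)$ be the computed solution, and put $m=C'qK^2/\varepsilon^2$ for a large constant $C'$. For each $j$ with $\theta_j>0$, draw an independent Bernoulli variable $b_j$ of mean $\pi_j=\min\{1,m\theta_j\}$. Set

$$\widehat y=\Big(Xw-\sum_jz_j\Big)+\sum_{j:\theta_j>0}\frac{b_j}{\pi_j}z_j.$$

The first term lies in $V$. So $\widehat y=X\widehat w$ for a vector $\widehat w$ supported on $I\cup\{j:b_j=1\}$, which we output. The expected number of selected indices is at most $mk$.

Rosenthal's inequality, in the form given by [Pin94, Theorem 4.1], states that independent centered real variables satisfy

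$$\Big(\mathbb E\Big|\sum_j\zeta_j\Big|^q\Big)^{1/q}\le C\sqrt q\Big(\sum_j\mathbb E\zeta_j^2\Big)^{1/2}+Cq\Big(\sum_j\mathbb E|\zeta_j|^q\Big)^{1/q}.$$

We apply it to each row of $\widehat y-Xw=\sum_j(b_j/\pi_j-1)z_j$. For $s\ge2$ we have $\mathbb E|b_j/\pi_j-1|^s\le(m\theta_j)^{1-s}$. Taking the $\ell_q$ norm over rows and using (10) gives

$$\big(\mathbb E\|\widehat y-Xw\|_q^q\big)^{1/q}\le CeK\big(\sqrt{q/m}+q\,m^{1/q-1}\big)\le3CeK\sqrt{q/m},$$

where the last step uses $m\ge q\ge2$. For large $C'$ this is at most $\varepsilon/40$. By Markov's inequality, with probability at least $0.9$ we have $\|\widehat y-Xw\|_p\le\varepsilon/2$ and at most $20mk$ selected indices. □

## 7 Conclusions

On most supports, a random exceptional set controls all groups of coefficients at once, in every norm and for every design. With polynomially many exceptional columns, the remaining cancellation is $\Theta(\log k)$ in the worst norm and is bounded in $\ell_p$ for $1<p<\infty$.

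Our bounds leave two cases open. For exceptional sets of size $\widetilde O(k^2)$, the best factor lies between $\Omega(\log k)$ and $O(\log^2k)$. For the $\ell_1$ norm, we do not know whether a set of polynomial size can achieve a constant factor.
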